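# Testing the Axioms of Inductive Inference: Universality and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa and Schmeidler proved that a predictor who satisfies four axioms (order, combination, Archimedean, diversity) ranks eventualities by adding up weights of past cases. If unobserved types of cases are allowed, finitely many observed comparisons can therefore be tested against these axioms by linear programming. We show how much is lost when either of the last two axioms is dropped.

Without diversity the theory is universal. With only three types of cases, the predictors that fit a finite data set can be parametrized by an arbitrary subset of a unit cube defined by finitely many weak polynomial inequalities with rational coefficients. Testing becomes hard for the existential theory of the reals, and it is complete for that class when diversity is required of triples instead of quadruples. Without the Archimedean axiom testing is again hard for that class, and even lexicographic or non-standard weights may fail to exist.

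Data on databases of three cases can contradict order and combination in a way that appears only in doubly exponentially large databases. By contrast, with two eventualities and $t$ types, these two axioms on databases of size at most $(t+1)m$ imply additivity on those of size at most $m$. This bound is asymptotically sharp.

## 1 Introduction

An axiomatic theory of prediction speaks of every conceivable database, while an observer sees the predictor's response to only a few. Can the observer tell whether these responses are compatible with the axioms? If they are not, how large must a database be to expose the conflict? Three examples illustrate the questions.

**Example 1:** An engineer is shown several small collections of inspection reports. For each, she says whether a component is more likely to fail than to survive. We wish to know whether her answers extend consistently to all collections.

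**Example 2:** An analyst compares many explanations of a sequence of trials. Each trial has one of three outcomes, so a database is just a triple of counts. We observe some of her comparisons.

**Example 3:** A diagnostic program distinguishes many types of records and many diseases. It has been run only on databases of at most three records.

Example 1 turns out to be easy. Each of Examples 2 and 3 is at least as hard as solving an arbitrary system of polynomial equations over the reals.

**The additive rule** Gilboa and Schmeidler (2003), henceforth GS, consider a predictor who ranks eventualities given each finite database, or *memory*. Their central axiom, combination, says that a comparison supported by two disjoint memories is supported by their union. Together with order, an Archimedean axiom and diversity, it yields weights $v(x,c)$ such that

$$(\circ)\qquad x\succsim_M y\quad\text{iff}\quad \sum_{c\in M}v(x,c)\ge\sum_{c\in M}v(y,c).$$

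Diversity demands that any four eventualities can be ranked in any order. GS show by example that it cannot simply be deleted, and they raise the question of alternatives to it. They also suggest that the Archimedean axiom can be dispensed with by passing to lexicographic or non-standard weights. One may thus hope that order and combination alone lead to some tractable relative of $(\circ)$. Our results set limits on this hope.

**Universality** Given a system of polynomial conditions on a cube, we construct finitely many observations such that the predictors that fit them, and satisfy the first three axioms, correspond exactly to the solutions of the system. One construction uses three types of cases. Another uses memories of at most three cases, and its predictors can rank any *three* eventualities in any order. It follows that the number four in the diversity axiom separates linear programming from completeness for the existential theory of the reals.

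**The size of memories** In Example 3, observations on $O(k\log k)$ types of cases can contradict order and combination, although both axioms can be met on all memories of up to $2^{2^k}$ cases. With two eventualities a linear bound suffices, and we determine it asymptotically.

**Related work** The closest earlier results are Proposition 2 of GS, which exhibits individual non-additive predictors, and the theorem of O'Callaghan (2021). The latter recovers $(\circ)$ from a weaker diversity axiom by adding a prudence axiom about novel cases. We ask what the remaining axioms imply when nothing is added. In voting theory, Smith (1973), Young (1975) and Myerson (1995) derive scoring rules from combination with the help of neutrality, and Pivato (2013) gives pairwise representations without it. Our separation lemma is a standard argument from this literature. Chambers, Echenique and Shmaya (2014) discuss the testable content of axioms in general.

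Universality theorems originate with Mnëv (1988). Peters (2017) shows that recognizing Euclidean preferences in dimension two or more is complete for the existential theory of the reals. There the positions of both voters and alternatives are unknown. Here the memories are known, so each observation is a linear condition, and the nonlinearity comes from transitivity at memories that were never observed.

Non-additive orders on finite domains go back to Kraft, Pratt and Seidenberg (1959). Sertel and Slinko (2007) and Conder, Marshall and Slinko (2007) study them on multisets of a given size. From this line of work we borrow the device of breaking the ties of an additive rule in a non-additive way.

Section 2 states the universality theorems. Section 3 derives their consequences for testing, and Section 4 deals with bounded memories. Section 5 returns to the axioms. All proofs are in the appendix.

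## 2 Model and Results

### 2.1 The framework

We use the counter-vector formulation of GS. Let $X$ be a finite set of *eventualities* and $T$ a finite set of *types* of cases. A *memory* is a vector $I\in\mathbb Z_+^T$, and its *size* is $|I|=\sum_{c\in T}I(c)$. A *predictor* assigns to each memory a relation $\succsim_I$ on $X$, with asymmetric part $\succ_I$ and symmetric part $\approx_I$. By convention, all eventualities are tied at the empty memory.

A *data set* is a finite list of observations of the form $x\succ_I y$, $x\succsim_I y$ or $x\approx_I y$, with $I\ne0$. It need not report every comparison at an observed memory. A predictor *fits* the data if all the observations are true of it.

### 2.2 The axioms

**A1 Order:** Each $\succsim_I$ is complete and transitive.

**A2 Combination:** If $x\succsim_I y$ and $x\succsim_J y$, then $x\succsim_{I+J}y$. The conclusion is strict if either premise is.

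**A3 Archimedean Axiom:** If $x\succ_I y$, then for each $J$ there is a positive integer $l$ with $x\succ_{lI+J}y$.

**A4 Diversity:** Every strict ordering of at most four eventualities occurs at some memory.

We also consider a weakening of A4.

**A4⁻ Diversity for triples:** Every strict ordering of at most three eventualities occurs at some memory.

A predictor is *additive* if there are $v^x\in\mathbb R^T$ such that $x\succsim_I y$ iff $v^x\cdot I\ge v^y\cdot I$. GS (Theorem 7) prove that A1–A4 imply additivity.

### 2.3 The main results

A *system* $S$ in unknowns $z\in[0,1]^d$ is a finite list of affine equations with rational coefficients and of *squaring equations* $z_s=z_r^2$. Its solution set is $V(S)$.

This format is general. Products are expressed by $ab=2\left(\frac{a+b}2\right)^2-\frac{a^2+b^2}2$, and weak inequalities by scaled slack variables. Hence any subset of a unit cube defined by finitely many weak polynomial inequalities with rational coefficients is a one-to-one coordinate projection of some $V(S)$.

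**Definition:** A data set $D$ *encodes* $S$ if the following hold.

(i) If some predictor satisfying A1–A2 fits $D$, then $V(S)\neq\emptyset$.

(ii) There is a bijection $z\mapsto P_z$ from $V(S)$ onto the set of predictors that satisfy A1–A3 and fit $D$.

(iii) $P_z$ compares each pair of eventualities by the sign of a linear form in $I$. The coefficients of these forms are rational functions of $z$, and each $z_r$ is a fractional linear function of the ratio of two coefficients of one form. All these functions are defined over $\mathbb Q$.

**Theorem 1** *From any system $S$ one can construct, in polynomial time, a data set with three types of cases that encodes $S$.*

**Theorem 2** *Let $S$ have $k$ squaring equations, and let $n\ge4$ be the least integer with $\binom n2\ge k+5$. One can construct, in polynomial time, a data set that encodes $S$, has $n$ eventualities, and mentions only memories of size at most three.*

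***Furthermore***, *every $P_z$ satisfies A4⁻, and no rule $(\circ)$ with weights on types in a linearly ordered abelian group fits the data.*

For instance, let $\alpha\in[0,1]$ be algebraic, and let $V(S)$ be a single point with $z_1=\alpha$. Then finitely many observations on three types single out one predictor satisfying A1–A3, and the rate at which she trades off two types generates the field $\mathbb Q(\alpha)$. By contrast, data that fit an additive predictor always fit one with rational weights.

### 2.4 Notes on the proof

For each pair of eventualities, combination yields a hyperplane separating the memories that favor one from those that favor the other. An observed tie makes this hyperplane pass through a chosen point. Transitivity supplies a second kind of constraint: where the boundaries for $\{x,y\}$ and $\{y,x'\}$ cross, the boundary for $\{x,x'\}$ must pass.

With three types these boundaries are lines in a plane. For Theorem 1 we store the unknowns as the heights of horizontal lines. Each equation is enforced by a zigzag that bounces off these lines in turn and passes through prescribed points.

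For Theorem 2 we place a non-additive configuration on four eventualities. This forces all the separating linear forms into a single pencil $\beta+\tau\gamma$. Both $\tau$ and $\gamma$ are unknown, so a tie can impose a product.

### 2.5 Mathematical comments

Three types are needed in Theorem 1. With two types, memories correspond to rational points of a segment, and each comparison changes at no more than one interior point. If such a point is irrational, all the changes occurring there can be moved together to a nearby irrational point. This affects neither the axioms nor the fit. Hence no irrational ratio can be forced.

In Theorem 2, four eventualities suffice when $k\le1$. With three eventualities, A4⁻ coincides with A4, and the GS theorem applies.

## 3 Testing the Axioms

Call a data set *consistent* with a list of axioms if it is fitted by a predictor that satisfies them on some finite set of types containing $T$. Unobserved types are allowed so that diversity need not be witnessed by the observed ones. Integers are written in binary.

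The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP.

**Corollary 3**

*(a) Consistency with A1–A4 is decidable in polynomial time.*

*(b) Consistency with A1–A3 and A4⁻ is $\exists\mathbb R$-complete, even for observed memories of size at most three.*

*(c) Consistency with each of the lists {A1, A2}, {A1, A2, A3} and {A1, A2, A4} is $\exists\mathbb R$-hard. This holds for data with three types, and also for data with memories of size at most three.*

*(d) The problems in (b) and (c) are NP-hard already for four eventualities.*

Thus, unless $\mathrm{NP}=\exists\mathbb R$, no representation theorem for the axioms in (b) or (c) can provide every consistent data set with a certificate of polynomial length that is checkable in polynomial time.

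## 4 Memories of Bounded Size

An *$L$-predictor* ranks eventualities only at memories of size at most $L$. It satisfies A1, and it satisfies A2 whenever $|I+J|\le L$. If a data set is inconsistent with A1–A2, then by König's lemma there is an $L$ for which no $L$-predictor fits it. The following lower bound on this $L$ is unconditional.

**Theorem 4** *For every sufficiently large $k$ there is a data set with $O(\sqrt k)$ eventualities, $O(k\log k)$ types and memories of size at most three, which is inconsistent with A1–A2 but is fitted by an $L$-predictor with $L=2^{2^k}$.*

With two eventualities, very large hypothetical memories are unnecessary. Let $L(t,m)$ be the least $L\ge m$ such that every $L$-predictor with two eventualities and $t$ types agrees with some additive predictor on all memories of size at most $m$.

**Theorem 5**

*(a) $L(t,m)\le(t+1)m$ for all $t,m\ge1$.*

*(b) $L(t,m)\ge(t-1)m-t^3$ for $t\ge3$ and $m\ge2t^3$.*

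*(c) There is a constant $c>0$ such that $L(t,m)\ge c\,tm$ for all $t\ge1$ and $m\ge3$.*

So $L(t,m)$ has order $tm$ whenever $m\ge3$, and $L(t,m)/(tm)\to1$ as $t\to\infty$ with $m\ge2t^3$.

## 5 Discussion of the Axioms

**The Archimedean axiom** A3 is not refutable by finitely many observations on its own. In the company of the other three axioms, however, it has testable consequences, as the data in Theorem 2 show.

**Corollary 6** *There is a predictor with four eventualities and finitely many types that satisfies A1, A2 and A4 and has no representation $(\circ)$ by weights on types in any linearly ordered abelian group.*

Such groups include lexicographically ordered vectors and the non-standard reals. A non-Archimedean version of the GS theorem therefore needs a stronger hypothesis than A1, A2 and A4.

**Diversity** A4 does not constrain the observed memories directly, since unobserved types may witness it. Its force is that the rankings must extend to those types. Corollary 3 shows that this requirement makes the observable restrictions linear, and that the same requirement for triples does not.

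**Limitations** Our bounds concern the worst case, and the constructions use observed ties. We do not show that the problems in Corollary 3(c) belong to $\exists\mathbb R$, and we give no upper bound to match Theorem 4.

## Appendix: Proofs

**Lemma 1** *Assume A1–A2, and let $x\succ_{I_0}y$ for some $I_0$. There is a nonzero $u\in\mathbb R^T$ such that $x\succsim_I y$ implies $u\cdot I\ge0$, and $y\succsim_I x$ implies $u\cdot I\le0$. If A3 holds and $u$ has entries of both signs, then $x\succsim_I y$ iff $u\cdot I\ge0$.*

We call $u$ a *separating form* for $(x,y)$. By completeness, any nonzero value of $u\cdot I$ determines a strict comparison.

**Proof:** By A2, the set $Q=\{I-J: x\succsim_I y,\ y\succsim_J x\}$ is closed under addition. Suppose that it generates $\mathbb R^T$ as a convex cone. Then $-I_0$ is a nonnegative combination of elements of $Q$, and the coefficients can be taken rational. Hence $lI_0+I=J$ for some $l\ge1$ and some $I,J$ as in the definition of $Q$. The left side strictly favors $x$ and the right side weakly favors $y$, a contradiction. So $Q$ lies in a closed half-space through the origin. This gives $u$, since $I$ or $J$ may be empty.

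Under the additional assumptions, suppose that $u\cdot I=0$ and $x\succ_I y$. Choose $J$ with $u\cdot J<0$. Then $y\succ_{lI+J}x$ for every $l$, contrary to A3. The case $y\succ_I x$ is symmetric. □

### Proof of Theorem 1

**Step 1: A normal form.** We rewrite $S$ in unknowns $q_1,\dots,q_N$, each confined to a nondegenerate rational interval $[q_j^-,q_j^+]\subset[0.99,1.01]$. Put $w_j=1/q_j$, $c=10^{-3}$ and $\kappa=10^{-6}$. Each equation will either be affine in $w$ or have the form $q_{j+1}-q_j=c$.

For $r\le d$, let $w_r=1+\kappa z_r$, with $q_r\in[1/(1+\kappa),1]$. Affine equations in $z$ become affine in $w$. A squaring equation $z_s=z_r^2$ is equivalent to

$$\frac1{1+\kappa z_r}+\frac1{1-\kappa z_r}=\frac2{1-\kappa^2z_s}.\tag{1}$$

For each denominator $\alpha$ in (1), introduce two new consecutive unknowns $q_j,q_{j+1}\in[0.99,1.01]$ and the equations

$$1+cw_j=(1+c)\alpha,\qquad q_{j+1}-q_j=c.$$

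These determine $q_j$ and $q_{j+1}$ as rational functions of $z$. The values lie in the stated interval because $|\alpha-1|\le\kappa$. Moreover, $1/\alpha=(1+c)(1-cw_{j+1})$, so (1) becomes affine in $w$.

Finally, introduce *heights* $\eta_1,\dots,\eta_{2N}$, intended to satisfy $\eta_{2j-1}=q_j=-\eta_{2j}$. We require $\eta_{2j-1}$ and $-\eta_{2j}$ to lie in $[q_j^-,q_j^+]$. The system then consists of equations of two kinds:

- **(A)** $\eta_i+\eta_{i+1}=c_i$, with $c_i=0$ for every odd $i$, and $c_i=c$ for certain even $i$.
- **(B)** $\sum_{j=1}^N a_j/\eta_{2j-1}=a_0$, scaled so that $\sum_{j=0}^N|a_j|\le0.01$.

Its solutions correspond bijectively to $V(S)$.

**Step 2: Zigzags.** Work in a plane with coordinates $(\xi,\eta)$. Given heights in their ranges, a *zigzag* is a list of lines $\xi=L_i(\eta)=u_i+s_i\eta$, for $0\le i\le2N$, such that lines $i-1$ and $i$ meet at height $\eta_i$. Equivalently,

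$$s_{i-1}-s_i=(u_i-u_{i-1})/\eta_i.\tag{2}$$

The *standard lines* $\lambda_i(\eta)=2i+(-1)^i\eta$ form a zigzag for the heights $(-1)^{i-1}$.

For each equation we prescribe rational points on the lines of a zigzag. Prescribing a whole line means prescribing two of its points.

- For an equation (A) with index $i$, require $u_l=2l$ for all $l\ne i$, and $L_{i\pm1}=\lambda_{i\pm1}$. Require also that line $i$ pass through $(2i-(-1)^ic_i/2,\ c_i/2)$.
- For an equation (B), require $u_0=0$, $u_{2j-1}-u_{2j-2}=2$ and $u_{2j}-u_{2j-1}=2+a_j$. Require also $s_0=1$ and $s_{2N}=1+a_0$.

**Claim 1** *The heights solve the system iff every equation admits a zigzag through its prescribed points. In that case these zigzags are unique and rational in the heights, and $|L_l-\lambda_l|<1/2$ on $[-2,2]$ for all $l$.*

**Proof:** Consider (A). Line $i$ must join the point of $\lambda_{i-1}$ at height $\eta_i$ to the point of $\lambda_{i+1}$ at height $\eta_{i+1}$. These two standard lines are parallel, and the line midway between them is $\xi=2i-(-1)^i\eta$. Line $i$ meets that line only at height $(\eta_i+\eta_{i+1})/2$. So it contains its prescribed point iff (A) holds. The remaining lines are determined by (2), moving away from $i\pm1$.

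Now assume all equations (A), and consider (B). Then (2) reads

$$s_{2j-1}=s_{2j-2}-2w_j,\qquad s_{2j}=s_{2j-2}+a_jw_j.$$

Starting from $s_0=1$, this determines all the slopes, and $s_{2N}=1+a_0$ iff (B) holds.

It remains to bound the deviations, using $|w_j-1|<0.011$. In case (B), intercepts differ from the standard ones by at most $0.01$, and slopes by less than $0.04$.

In case (A), the errors $1/\eta_l-(-1)^{l-1}$ cancel in pairs $(2j-1,2j)$. A sum of consecutive errors thus has at most two surviving terms. By (2), the slopes for $l\ne i$ differ from the standard ones by less than $0.05$. Finally, $|L_i-\lambda_i|\le0.02$ at the heights $\eta_i$ and $\eta_{i+1}$, and hence $|L_i-\lambda_i|<0.05$ on $[-2,2]$. □

Number the equations $\nu=1,2,\dots$. Translate the zigzag of equation $\nu$, with its standard lines and prescribed points, to the right by $(4N+10)\nu$. Denote the translated lines by $L_{\nu i}$ and $\lambda_{\nu i}$. For $|\eta|\le2$, the lines within $1/2$ of the $\lambda_{\nu i}$ occupy disjoint vertical bands, one for each $\nu$, all in $\xi>0$.

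**Step 3: The data.** Identify a memory $I\in\mathbb Z_+^3$ having $I_2+I_3>0$ with the point

$$(\xi,\eta)=\left(\frac{I_1}{I_2+I_3},\ \frac{2(I_2-I_3)}{I_2+I_3}\right).$$

Every rational point of the half-strip $H=[0,\infty)\times[-2,2]$ arises in this way. After division by $I_2+I_3$, linear forms in $I$ become affine functions on $H$. The coefficient of $\xi$ is the value of the form at the memory $(1,0,0)$, which we call $\infty$. The other two single-case memories are the points $(0,\pm2)$.

The eventualities are $x_0,\dots,x_{2N}$ and one $y_\nu$ for each equation. The observations are as follows.

1. At all three single-case memories, $y_\nu\succ y_{\nu'}$ for $\nu<\nu'$. At $(0,\pm2)$, $x_l\succ x_i$ for $l\ge i+2$. At $\infty$, all the $x_i$ are tied.
2. For $1\le i\le2N$, put $j=\lceil i/2\rceil$ and $\epsilon=(-1)^{i-1}$. Then $x_i\succ x_{i-1}$ at $(0,0)$, $x_i\succsim x_{i-1}$ at $(0,\epsilon q_j^-)$, and $x_{i-1}\succsim x_i$ at $(0,\epsilon q_j^+)$.
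3. For $\eta=\pm2$, $x_i\succ y_\nu$ at $(\lambda_{\nu i}(\eta)-\frac12,\eta)$, and $y_\nu\succ x_i$ at $(\lambda_{\nu i}(\eta)+\frac12,\eta)$.
4. $x_i\approx y_\nu$ at each point prescribed for line $i$ of zigzag $\nu$.

This list is computable in polynomial time.

**Step 4: From a solution to a predictor.** Given a solution, compare pairs by the signs of the following functions, a positive sign favoring the first member.

| Pair | Function |
|---|---|
| $(y_\nu,x_i)$ | $\xi-L_{\nu i}(\eta)$ |
| $(x_i,x_{i-1})$ | $1-\eta/\eta_i$ |
| $(x_l,x_i)$, $l\ge i+2$ | $I_2+I_3$ |
| $(y_\nu,y_{\nu'})$, $\nu<\nu'$ | $I_1+I_2+I_3$ |

The first two functions are read as linear forms in $I$. Completeness, A2 and A3 are then immediate, and the data are fitted by Claim 1.

To verify transitivity, note that for every $\nu$ the $x_i$ are ranked on $H$ by the numbers $L_{\nu i}(\eta)$. Indeed, $L_{\nu i}-L_{\nu,i-1}$ vanishes at $\eta_i$ and is positive at $0$. For $l\ge i+2$ we have $\lambda_l-\lambda_i\ge2$ on $[-2,2]$, so $L_{\nu l}>L_{\nu i}$.

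Given a point of $H$, choose $\nu$ so that all earlier bands lie to its left and all later bands to its right. The ranking at that point consists of three blocks:

- first, the $y_{\nu'}$ with $\nu'<\nu$, in their fixed order;
- next, $y_\nu$ and the $x_i$, ranked by the numbers $\xi$ and $L_{\nu i}(\eta)$;
- last, the $y_{\nu'}$ with $\nu'>\nu$, in their fixed order.

At $\infty$, the $y_\nu$ come first and the $x_i$ are tied. So A1 holds.

Call this predictor $P_z$. Its form for $(x_{2r-1},x_{2r-2})$ is $(1-2w_r)I_2+(1+2w_r)I_3$. Together with Claim 1, this gives (iii) and shows that $z\mapsto P_z$ is injective.

**Step 5: From a predictor to a solution.** Let a predictor satisfy A1–A2 and fit the data.

By observations 1 and 2, a separating form for $(x_i,x_{i-1})$ is a nonzero affine function of $\eta$ alone. It vanishes at a height $\eta_i$ in the required range and is a positive multiple of $1-\eta/\eta_i$.

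By observation 3, a separating form for $(y_\nu,x_i)$ has a nonnegative coefficient of $\xi$. If that coefficient were zero, the form would vanish at $\eta=\pm2$ and hence identically. So the form is a positive multiple of $\xi-L_{\nu i}(\eta)$, for an affine $L_{\nu i}$ within $1/2$ of $\lambda_{\nu i}$ on $[-2,2]$.

The difference $L_{\nu i}-L_{\nu,i-1}$ is at least $1$ at $\eta=0$ and at most $-1$ at $\eta=2(-1)^{i-1}$. The two lines therefore cross at an interior point of $H$. Arbitrarily near the crossing there are rational points where $x_i\succ y_\nu\succ x_{i-1}$, and others where $x_{i-1}\succ y_\nu\succ x_i$. By transitivity, the separating form for $(x_i,x_{i-1})$ vanishes at the crossing, which thus has height $\eta_i$.

Hence the $L_{\nu i}$ form zigzags, and by observation 4 they pass through the prescribed points. Claim 1 yields a solution $z$, which proves (i).

If A3 holds as well, Lemma 1 shows that the predictor agrees with $P_z$ on the pairs just considered. All other pairs are determined by observation 1 and A2. This proves (ii). □□

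### Proof of Theorem 2

**Step 1: The data.** Let $X=\{1,\dots,n\}$. For a pair $p=ij$ with $i<j$, set $a_p=2(i+j-3)$, except that $a_{14}=5$. Thus

$$a_{12}=0,\quad a_{13}=2,\quad a_{14}=5,\quad a_{23}=4,\quad a_{24}=6,\quad a_{34}=8.$$

Assign to the squaring equations distinct pairs other than $12,13,14,24,34$. Call all unassigned pairs *fixed*.

Types will be vectors in the lattice $\Lambda=\mathbb Z^{2d+2}$ with basis $e_0,\dots,e_d,f_0,\dots,f_d$. For $p=ij$, let $\sigma_p(g)$ be $1$, $0$ or $-1$ according as $i\succ j$, $i\approx j$ or $j\succ i$ given a single case of type $g$. Put $z_0=1$ and write the affine equations of $S$ as $\sum_{r=0}^dc_rz_r=0$ with integer $c_r$. We make the following observations.

1. For every $p$: $\sigma_p(e_0)>0$, and $\sigma_p(4ne_0\pm b)\ge0$ for every basis vector $b$.
2. For every fixed $p$: $\sigma_p(f_0-a_pe_0)=0$. For $p\in\{12,13,34\}$ and every $r$: $\sigma_p(f_r-a_pe_r)=0$.
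3. For the pair $p$ assigned to $z_s=z_r^2$:
$$\sigma_p(f_0-a_pe_0)\ge0,\qquad \sigma_p((a_p+1)e_0-f_0)\ge0,$$
$$\sigma_p(f_0-a_pe_0-e_r)=0,\qquad \sigma_p(f_r-a_pe_r-e_s)=0.$$
4. For every $r$: $\sigma_{12}(e_r)\ge0$ and $\sigma_{12}(e_0-e_r)\ge0$. For every affine equation: $\sigma_{12}(\sum_rc_re_r)=0$.

Build each vector mentioned here from the basis vectors and their negatives by successive additions, using doubling for the coefficients. Let $T$ consist of the basis, all vectors so formed, and their negatives. Its size is polynomial.

The *content* of a memory is $[I]=\sum_{g\in T}I(g)g$. Every vector in $\Lambda$ is a content. We add one more group of observations.

5. All eventualities are tied at every memory of size at most three whose content is zero.

Suppose that a function $u$ from $T$ to an abelian group sums to zero over each of these memories. Then $u(-g)=-u(g)$, and $u(g+g')=u(g)+u(g')$ whenever $g,g',g+g'\in T$. By the construction of $T$, the function $u$ extends to a homomorphism on $\Lambda$.

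**Step 2: From a solution to a predictor.** Given $z\in V(S)$, let $\tau_p=a_p$ if $p$ is fixed, and $\tau_p=a_p+z_r$ if $p$ is assigned to $z_s=z_r^2$. Then

$$\tau_{ij}-2(i+j-3)\in[0,1],\quad\text{so}\quad \tau_{ij}+1\le\tau_{il}\le\tau_{jl}-1\quad(i<j<l).\tag{3}$$

Define linear forms by

$$\ell_p(e_r)=z_r,\qquad \ell_p(f_r)=\tau_pz_r,\tag{4}$$

and let $P_z$ compare $i$ with $j$ by the sign of $\ell_{ij}([I])$. Completeness, A2, A3 and the fit follow by inspection.

By (3) and (4), $\ell_{il}$ is a strict convex combination of the independent forms $\ell_{ij}$ and $\ell_{jl}$. This gives transitivity and all six strict orderings of $\{i,j,l\}$. Finally, $z_r=\ell_{12}(e_r)/\ell_{12}(e_0)$, which gives (iii) and injectivity.

**Step 3: A quadrangle.** The next computation is an instance of the classical theorem on quadrangular sets (Veblen and Young (1910)).

**Claim 2** *In a torsion-free abelian group, suppose that $Q_i-Q_j=a_{ij}(P_i-P_j)$ for $ij\in\{12,13,14,24,34\}$. Put $\Delta=P_1-P_2$. Then $P_2-P_3=2\Delta$ and $Q_2-Q_3=6\Delta$.*

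**Proof:** Translate so that $P_1=Q_1=0$. Then $P_2=-\Delta$, $Q_2=0$, $Q_3=2P_3$ and $Q_4=5P_4$. Pair $24$ gives $P_4=-6\Delta$, and pair $34$ then gives $P_3=-3\Delta$. □

Suppose that weights $v$ in a linearly ordered abelian group fit the data. By observation 5, each difference $v(i,\cdot)-v(j,\cdot)$ extends to a homomorphism on $\Lambda$. By observation 2, Claim 2 applies to $P_i=v(i,e_0)$ and $Q_i=v(i,f_0)$. Observation 1 gives $\Delta>0$. But $\sigma_{23}(f_0-4e_0)\ge0$ gives $6\Delta-8\Delta\ge0$, a contradiction. This proves the last assertion of the theorem.

**Step 4: From a predictor to a solution.** Let a predictor satisfy A1–A2 and fit the data. By Lemma 1 and observation 5, each pair $p$ has a separating form $I\mapsto\ell_p([I])$, where $\ell_p$ is a nonzero linear form. Observation 1 forces $\ell_p(e_0)>0$. Normalize so that $\ell_p(e_0)=1$, and define $\tau_p=\ell_p(f_0)$. By observations 2 and 3, (3) holds, and $\tau_p=a_p$ for fixed $p$.

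The three forms of a triple $i<j<l$ are linearly dependent. Otherwise some lattice vector would make $\ell_{ij}$ and $\ell_{jl}$ positive and $\ell_{il}$ negative, producing a cycle. Since all three forms take the value $1$ at $e_0$, they lie on an affine line.

Define $\beta,\gamma$ by $\ell_{12}=\beta$ and $\ell_{13}=\beta+2\gamma$.

**Claim 3** *$\ell_p=\beta+\tau_p\gamma$ for every $p$.*

**Proof:** Fix $g\in\Lambda$ and put $\rho_p=\ell_p(g)-\beta(g)-\tau_p\gamma(g)$. For each triple of eventualities, the three points $(\tau_p,\rho_p)$ are collinear and have distinct abscissas. In particular, if two of their ordinates vanish, so does the third. Hence $\rho_{12}=\rho_{13}=\rho_{23}=0$.

The triples $124$, $134$ and $234$ give

$$\rho_{24}=\tfrac65\rho_{14},\qquad \rho_{34}=2\rho_{14},\qquad (8-\tau_{23})\rho_{24}=(6-\tau_{23})\rho_{34}.$$

Therefore $(\tau_{23}-3)\rho_{14}=0$. As $\tau_{23}\ge4$, all six $\rho_p$ within $\{1,2,3,4\}$ vanish.

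Let $l\ge5$ and suppose that $\rho_{1l}\ne0$. Then $\rho_{il}\ne0$ for all $i\le4$. Put $P_i=1/\rho_{il}$ and $Q_i=\tau_{il}/\rho_{il}$. For $i<j\le4$, collinearity in the triple $ijl$ says that

$$Q_i-Q_j=\tau_{ij}(P_i-P_j).$$

Claim 2 and the equation for pair $23$ give $6\Delta=2\tau_{23}\Delta$, so $\Delta=0$. Then $P_1=P_2$ and $Q_1=Q_2$. This means $\tau_{1l}=\tau_{2l}$, contrary to (3).

So $\rho_{1l}=0$ for every $l$. The triples containing $1$ now show that every $\rho_p$ vanishes. □

By observation 2, the polynomial

$$(\beta+\tau\gamma)(f_r-\tau e_r)=\beta(f_r)+\tau\,[\gamma(f_r)-\beta(e_r)]-\tau^2\gamma(e_r)$$

vanishes at $\tau=0,2,8$, and hence identically. Setting $z_r=\beta(e_r)$, we obtain (4).

Observation 4 now says that $z\in[0,1]^d$ satisfies the affine equations. Observation 3 says that $\tau_p-a_p=z_r$ and $(\tau_p-a_p)z_r=z_s$. Thus $z\in V(S)$, which proves (i). Under A3, Lemma 1 identifies the predictor with $P_z$, which proves (ii). □□

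### Proof of Corollaries 3 and 6

Any predictor satisfying A1–A2 extends to one satisfying A1, A2 and A4. To see this, add a new type for each eventuality. Rank first by the old cases in memory, and break ties by the number of new cases of each eventuality's type. This lexicographic rule inherits A1 and A2, and memories of new cases alone produce every strict ordering.

Applying this extension to a predictor $P_z$ of Theorem 2 with $n=4$ proves Corollary 6. We turn to Corollary 3.

**(a)** By the GS theorem, consistent data are fitted by an additive predictor. Conversely, any additive predictor becomes diverse if we add, for each $x$, a type giving weight $1$ to $x$ and $0$ to the others. So consistency amounts to feasibility of a system of strict and weak linear inequalities with integer coefficients.

**Hardness in (b) and (c).** Abrahamsen, Adamaszek and Miltzow (2018, Theorem 7) prove that it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all unknowns in $[1/2,2]$. After halving the unknowns, Section 2.3 turns such an instance into a system $S$ in polynomial time. Now apply Theorems 1 and 2 and the extension above. Unobserved types cannot help when $V(S)=\emptyset$, because A1–A2 survive restriction to $T$.

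**Membership in (b).** For $|X|\le3$, use (a). Otherwise we apply Lemmas 1 and 2 of GS to each triple of eventualities. They show that, under A1–A3 and A4⁻, there are vectors $v^{xy}=-v^{yx}$ such that $x\succsim_I y$ iff $v^{xy}\cdot I\ge0$, and such that $v^{xz}$ is a strictly positive combination of $v^{xy}$ and $v^{yz}$ for distinct $x,y,z$. Conversely, any such vectors define a predictor satisfying A1–A3.

The unobserved types can be replaced by one type for each ordered triple, standing for a memory that witnesses that ordering. The positive combinations, the witnesses and the fit are then expressed by polynomially many polynomial conditions in polynomially many unknowns.

**(d)** By Theorem 2, it suffices to show that solvability is NP-hard for systems with one squaring equation. We use the device of Pardalos and Vavasis (1991). Take unknowns $x_i,y_{ij},w\in[0,1]$ with

$$y_{ij}\ge x_i+x_j-1,\qquad w=\sum_i4^{-i}x_i,\qquad w^2=\sum_i16^{-i}x_i+2\sum_{i<j}4^{-i-j}y_{ij}.$$

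The bounds on $y_{ij}$ give

$$x_ix_j-y_{ij}\le\min\{x_ix_j,(1-x_i)(1-x_j)\}\le x_i(1-x_i).$$

So the right side of the equation for $w^2$ exceeds $(\sum_i4^{-i}x_i)^2$ by at least $\frac13\sum_i16^{-i}x_i(1-x_i)$. Every solution therefore has $x_i\in\{0,1\}$. Conversely, every zero-one vector $x$ gives a solution with $y_{ij}=x_ix_j$. One further affine equation in $x$ expresses Subset Sum. □

### Proof of Theorem 4

We use repeated squaring, as do Goodman, Pollack and Sturmfels (1989) for point configurations. Put $K=k+3$ and $E=2^K$, so that $2^{E/4}=L^2$. Consider the system

$$2z_1=1,\qquad z_{r+1}=z_r^2\quad(1\le r\le K),\qquad z_{K+1}=0.$$

Let $D$ be its data set from Theorem 2. It has $n=O(\sqrt k)$ eventualities and $O(k\log k)$ types, each a vector of $1$-norm at most $5n$. The system has no solution, so $D$ is inconsistent with A1–A2.

The numbers $z_r=2^{-2^{r-1}}$, for $1\le r\le K+1$, solve all but the last equation. With $z_0=1$, define $\tau_p$ and $\ell_p$ from them as in Step 2 of the proof of Theorem 2. These forms fit every observation except $\sigma_{12}(e_{K+1})=0$.

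By (4), each coefficient of $\ell_p$ is a sum of at most $4n$ terms $z_rz_s$, with $0\le r\le K+1$ and $0\le s\le K$. If $r=K+1$ or $r=s=K$, the term is at most $2^{-E}$. Every other term is an integer multiple of $\delta=2^{-3E/4}$.

Delete the terms of the first kind, and call the resulting linear form $\ell'_p$. For $|I|\le L$,

$$\ell'_p([I])\in\delta\mathbb Z,\qquad |\ell_p([I])-\ell'_p([I])|\le20n^2L\,2^{-E}=\frac{20n^2}{L}\,\delta<\frac{\delta}{8n},\tag{5}$$

where the last inequality holds for large $k$.

Compare pairs by the signs of the $\ell'_p([I])$. Completeness and A2 hold by linearity. By (5), each tie or weak inequality in $D$ that holds for $\ell_p$ also holds for $\ell'_p$. Moreover, $\ell'_p(e_0)=1$ and $\ell'_{12}(e_{K+1})=0$. So all of $D$ is fitted.

It remains to prove transitivity for $|I|\le L$. For $i<j<l$, (3) gives

$$\alpha\ell_{ij}+(1-\alpha)\ell_{jl}-\ell_{il}=0\qquad\text{with }\ \alpha,\ 1-\alpha\ge\frac1{4n}.$$

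At a violation of transitivity, the values of $\ell'_{ij}$, $\ell'_{jl}$ and $-\ell'_{il}$ would be all nonnegative or all nonpositive, and not all zero. Then $\alpha\ell'_{ij}+(1-\alpha)\ell'_{jl}-\ell'_{il}$ would have absolute value at least $\delta/(4n)$. By (5) and the last display, its absolute value is less than $\delta/(4n)$. □

### Proof of Theorem 5

Write $s(I)\in\{1,0,-1\}$ for the comparison of the two eventualities at $I$.

**(a)** Take an $L$-predictor with $L=(t+1)m$, and suppose that no linear form has the sign $s(I)$ for all $|I|\le m$. Motzkin's transposition theorem gives a relation

$$\sum_i\lambda_iM_i=\sum_j\mu_jN_j$$

with positive integer coefficients and memories of size at most $m$. Here $s(M_i)\ge0\ge s(N_j)$, and at least one inequality is strict. By symmetry we may assume $s(M_1)=1$. Carathéodory's theorem for cones, applied to $-M_1$, lets us assume that at most $t+1$ memories appear.

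We schedule the terms of this relation so that partial sums stay small, in the spirit of Steinitz's rearrangement lemma. Start from the empty memory.

- Add a copy of $M_i$ at each time $a/\lambda_i$, for $0\le a<\lambda_i$.
- Subtract a copy of $N_j$ at each time $b/\mu_j$, for $1\le b\le\mu_j$.

Simultaneous steps are performed one by one, and the very first step adds $M_1$.

After any step at time $\theta$, the number of additions of $M_i$ is $\lambda_i\theta+\alpha_i$ and the number of subtractions of $N_j$ is $\mu_j\theta-\beta_j$, with $\alpha_i,\beta_j\in[0,1]$. The current integer vector thus equals $\sum_i\alpha_iM_i+\sum_j\beta_jN_j$. So it is a memory of size at most $(t+1)m$.

After the first step its sign is $1$. Additions preserve this sign by A2. So do subtractions, because $s(B-N_j)\le0$ and $s(N_j)\le0$ would imply $s(B)\le0$. But the final memory is empty, a contradiction.

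**A construction for (b) and (c).** Let $W$ be a subspace of $\mathbb Q^T$. Let $\varphi$ be a real function on the memories in $W$ of size at most $L$, with $\varphi(I+J)=\varphi(I)+\varphi(J)$ whenever $|I+J|\le L$. Choose $w\in\mathbb R^T$ whose kernel in $\mathbb Q^T$ is exactly $W$. Set

$$s(I)=\operatorname{sign}(w\cdot I)\ \text{ for } I\notin W,\qquad s(I)=\operatorname{sign}\varphi(I)\ \text{ for } I\in W.$$

This is an $L$-predictor. Indeed, if $s(I),s(J)\ge0$, then either $w\cdot(I+J)>0$, or both memories lie in $W$, where $\varphi$ is additive. The opposite signs are treated symmetrically.

**(b)** Let $p=t-1\ge2$ and $q=\lfloor(m-p^2-1)/p\rfloor$. Since $m\ge2t^3$, we have $q>2p^2$. With unit vectors $e_0,\dots,e_p$, define

$$N=e_0+(q+1)\sum_{i=1}^pe_i,\qquad M_i=pq\,e_i+e_{i+1}\ \ (1\le i<p),\qquad M_p=pN-\sum_{i<p}M_i.$$

Then $M_i=pq\,e_i+R_i$ for every $i$, with $R_i\ge0$ and $\sum_iR_i=p(e_0+\dots+e_p)$. All these memories have size at most $pq+p^2+1\le m$. Let $W$ be their span, and let $L=p|N|-1$.

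Reading the coordinates in the order $0,p,p-1,\dots,2$ shows that $N,M_1,\dots,M_{p-1}$ form a basis of the lattice of integer vectors in $W$. Using $pN=\sum_iM_i$, each such vector can be written uniquely as

$$I=\varphi(I)N+\sum_{i=1}^pn_iM_i,\qquad \varphi(I)\in\{0,\dots,p-1\},\quad n_i\in\mathbb Z.$$

The function $\varphi$ is additive modulo $p$.

Suppose that $I$ is a memory with $|I|\le L$. Put $\zeta_i=pn_i+\varphi(I)$ and $Z=\max_i|\zeta_i|$. Since $I=\sum_i(\zeta_i/p)M_i$, we have $|I_i-q\zeta_i|\le Z$ for $1\le i\le p$. Hence

$$(q-1)Z\le|I|\le p^2(q+2),$$

so $Z\le2p^2<q$. Now $I_i\ge0$ forces $\zeta_i\ge0$, and thus $n_i\ge0$. It follows that $|I|\ge\varphi(I)|N|$.

Consequently, $|I+J|\le L$ implies $\varphi(I)+\varphi(J)<p$, and $\varphi$ is additive as required. The resulting $L$-predictor has $s(N)=1$ and $s(M_i)=0$ for all $i$. No additive predictor does so, since $pN=\sum_iM_i$. Therefore

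$$L(t,m)\ge p|N|=p(pq+p+1)\ge p(m-p^2)\ge(t-1)m-t^3.$$

**(c)** There is a constant $c_0>0$ such that, for every large even $k$, some cubic graph on $k$ vertices has at least $c_0|A|$ edges leaving each vertex set $A$ with $|A|\le k/2$ (Bollobás (1988)). Since $L(t,m)\ge m$, we may assume that $t$ is large. Take the largest even $k\le t/6$, and put $q=\lfloor m/3\rfloor$.

Reserve two types for each ordered pair $(i,j)$ of adjacent vertices. Let $U_{ij}$ consist of one case of the first type and $q-1$ cases of the second. Define

$$M_i=\sum_{j\text{ adjacent to }i}U_{ij},\qquad N_{\{i,j\}}=U_{ij}+U_{ji}.$$

These memories have size at most $m$, and $\sum_iM_i=\sum_eN_e$. Let $W$ be their span, and let $L$ be the largest integer below $c_0qk/3$. For large $t$ we have $L\ge m$.

A memory $I=\sum_ia_iM_i+\sum_eb_eN_e$ in $W$ contains $U_{ij}$ exactly $a_i+b_{\{i,j\}}$ times, and this number is a nonnegative integer. So $I$ determines $a$ up to an additive constant. Also, each edge with $a_i\ne a_j$ contributes at least $q$ cases to $I$.

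If $|I|\le L$, then $a$ is constant on more than $2k/3$ vertices. Otherwise some union of its level sets would have between $k/3$ and $2k/3$ vertices, and at least $c_0k/3$ edges would leave that union. Normalize $a$ so that its majority value is zero, and put $\varphi(I)=\sum_ia_i$.

This $\varphi$ is additive, because the majority sets of $I$, $J$ and $I+J$ have a common vertex. The resulting $L$-predictor has $s(M_i)=1$ for every vertex and $s(N_e)=0$ for every edge, which no additive predictor can match. Hence $L(t,m)\ge c_0qk/3$, and (c) follows. □
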